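# Path-following Averaged Screening: The Optimal Number of Full Gradients for Sparse Nonconvex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many full gradient evaluations are needed to compute the regularization path of a sparse learning problem. For $N$ regularization parameters, precision $\delta$ and sparsity $s^*$, Zhao and Liu (2016) show that their algorithm APISTA needs $O(N\kappa\log(\kappa s^*/\delta))$ of them. Their condition number $\kappa$ diverges as the concavity of the regularizer approaches the curvature of the loss. We propose the path-following averaged screening algorithm (PASA) for the $\ell_1$, SCAD and MCP regularizers. Under a weaker sparse eigenvalue assumption, it computes the same local optima with $O(\sqrt{\kappa_0s^*}\,[1+\log(\lambda_0/\lambda_N)])$ full gradients, where $\kappa_0\le\kappa$ is the restricted condition number of the loss alone. This bound is independent of $N$, of $\delta$ and of the concavity. We also give a sharper bound for each $N$, and a lower bound that matches it up to an absolute constant. The results apply to semiparametric graph estimation.

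## 1 Introduction

Sparse estimators are commonly computed along a sequence of regularization parameters $\lambda_K=\eta^K\lambda_0$, $K=0,\dots,N$. When the dimension $d$ far exceeds the sparsity $s^*$, the expensive operation is the *full gradient*, which visits all $d$ coordinates. Practical solvers therefore do most of their work on a small working set.

Xiao and Zhang (2013) prove that proximal gradient path-following converges linearly for the Lasso, and Lin and Xiao (2015) accelerate it. Wang et al. (2014) cover nonconvex problems. Zhao and Liu (2016) add a working set subroutine to obtain APISTA, but their main result (Theorem 4.6) does not reduce the bound on the number of full gradients. The bounds of Zhao et al. (2018) and Fan et al. (2018) also grow with the precision. Other working set methods come with convergence guarantees (Johnson and Guestrin, 2015; Rakotomamonjy et al., 2020; Cheng and Wong, 2025). Finite identification bounds such as that of Nutini et al. (2019) depend on a strict complementarity margin, which vanishes at the breakpoints of a path.

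We show that a bounded number of full gradients serves the whole path, at any resolution and any precision. Let $\rho_-$ and $\rho_+$ be the sparse eigenvalues of the loss and $\alpha$ the concavity of the regularizer. Put $\kappa=\rho_+/(\rho_--\alpha)$ and $\kappa_0=\rho_+/\rho_-$. The table compares the guarantees, omitting absolute constants in the last three rows.

| | APISTA | PASA |
|---|---|---|
| Sparsity level of the eigenvalue assumption | $(288\kappa^2+500\kappa+1)s^*$ | $500\kappa_0s^*$ |
| Full gradients, $\eta=0.9$ | $N\kappa\log(\kappa s^*/\delta)$ | $N\sqrt{\kappa_0}\log\big(1+(s^*/\sqrt{\kappa_0})^{1/3}\big)$ |
| Full gradients, any $\eta\in[0.9,1)$ | $N\kappa\log(\kappa s^*/\delta)$ | $\sqrt{\kappa_0s^*}\,[1+\log(\lambda_0/\lambda_N)]$ |
| $\ell_2$ estimation error | $\lambda\sqrt{s^*}/(\rho_--\alpha)$ | $\lambda\sqrt{s^*}/\rho_-$ |

Theorem 4.4 gives the number of full gradients for every $\eta$, and Theorem 4.5 shows that it is optimal. To our knowledge, these are the first such bounds that are independent of both $N$ and $\delta$.

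A sparsity level linear in the condition number is not new in itself. It appears in Zhang (2010) for MCP least squares, and in Axiotis and Sviridenko (2022) for cardinality constraints. Lin et al. (2026) prove a matching conditional hardness result for the latter problem. Feng and Zhang (2019) obtain statistical guarantees without an upper sparse eigenvalue.

We borrow several ideas. Screening below the level $\lambda$ comes from the strong rules (Tibshirani et al., 2012), and certifying inactive coordinates by an objective gap comes from safe screening (Fercoq et al., 2015). Our averaging adapts dual averaging (Nesterov, 2009) to the choice of working sets. Our path length bound extends the concavity argument for approximate convex paths (Giesen et al., 2012; see also Mairal and Yu, 2012). The lower bound uses a locally smoothed maximum (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015) and the zero-chain method (Carmon et al., 2020).

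NOTATIONS: $\mathbb R^W$ is the space of vectors supported in $W\subseteq\{1,\dots,d\}$, and $\nabla_W$ is the corresponding part of the gradient. Absolute values and positive parts of vectors are entrywise. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Background and Problem Setup

To estimate $\theta^*\in\mathbb R^d$ with support $\mathcal S$, where $|\mathcal S|\le s^*$ and $s^*\geq1$, we consider

$$\min_\theta\ \mathcal F_\lambda(\theta)=\mathcal L(\theta)+\sum_j r_\lambda(\theta_j),\qquad r_\lambda(x)=\lambda|x|+h_\lambda(x).$$

Write $\widetilde{\mathcal L}_\lambda(\theta)=\mathcal L(\theta)+\sum_jh_\lambda(\theta_j)$. The KKT residual is

$$\omega_\lambda(\theta)=\min_{\xi\in\partial\|\theta\|_1}\|\nabla\widetilde{\mathcal L}_\lambda(\theta)+\lambda\xi\|_\infty .$$

### 2.1 Regularization Functions

We assume the following throughout.

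- **(R1)** $h_\lambda$ is even, concave and continuously differentiable, $h_\lambda(0)=0$, $|h_\lambda'|\le\lambda$, and $h_\lambda(x)+\alpha x^2/2$ is convex.
- **(R2)** $\dot r_\lambda(x)=\partial r_\lambda(x)/\partial\lambda$ is 2-Lipschitz in $x$ and locally Lipschitz in $\lambda$, with $|\partial\dot r_\lambda(x)/\partial\lambda|\le3\min\{|x|/\lambda,1/\alpha\}$ almost everywhere.

The three standard regularizers satisfy both conditions.

- The $\ell_1$ norm has $\alpha=0$ and $\dot r_\lambda=|x|$.
- MCP (Zhang, 2010) has $\alpha=1/\beta$ and $\dot r_\lambda=\min\{|x|,\beta\lambda\}$.
- SCAD (Fan and Li, 2001) with $\beta>2$ has $\alpha=1/(\beta-1)$. Its $\dot r_\lambda$ equals $|x|$ for $|x|\le\lambda$, then $(\beta|x|-\lambda)/(\beta-1)$ up to $|x|=\beta\lambda$, and $(\beta+1)\lambda$ beyond.

### 2.2 Nonconvex Loss Function

The loss need only be convex on sparse subspaces. Our example is the transelliptical graphical model (Liu et al., 2012), with latent correlation matrix $\Sigma^*$ and precision matrix $\Theta^*=(\Sigma^*)^{-1}$. Let $\widehat S_{jk}=\sin(\pi\widehat\tau_{jk}/2)$, where $\widehat\tau$ is the Kendall's tau matrix of $n$ independent observations. The $j$th column of $\Theta^*$ is estimated with the loss of Liu and Luo (2015),

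$$\mathcal L(\theta)=\tfrac12\theta^T\widehat S\theta-\theta_j.\tag{2.1}$$

The matrix $\widehat S$ may be indefinite.

## 3 Method

PASA takes the bounds $\rho_\pm$ of Assumption 4.2 below as inputs. We fix $\delta_0=1/100$. A full gradient is used only to find $\lambda_0$ and to compute the *score vector*

$$e_\lambda(\theta)=\big(|\nabla\widetilde{\mathcal L}_\lambda(\theta)|/\lambda-0.7\big)_+ .$$

### 3.1 Path-following Optimization Scheme

The outer loop remembers the last parameter $\lambda'$ at which a full gradient was evaluated. It keeps the working set $W$ found there for as long as a test inside $W$ shows this to be safe.

> **Algorithm 1 (PASA).** Set $\lambda'=\lambda_0=\|\nabla\mathcal L(0)\|_\infty$, $\check\theta=0$, $e=e_{\lambda_0}(0)$ and $W=\operatorname{supp}(e)$. For $K=1,\dots,N$, with $\lambda=\lambda_K=\eta^K\lambda_0$:
>
> 1. If $\lambda\ge0.95\lambda'$, compute $\theta=\mathrm{RAPG}(\lambda,W,\check\theta,\delta_0)$. If moreover $\mathcal F_\lambda(\check\theta)-\mathcal F_\lambda(\theta)\le\lambda^2/(200\rho_+)$, skip Step 2.
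> 2. Set $(\check\theta,W,e)\leftarrow\mathrm{ASA}(\lambda,\check\theta,e)$ and $\lambda'\leftarrow\lambda$.
> 3. Output $\widehat\theta^{\{K\}}=\mathrm{RAPG}(\lambda,W,\check\theta,\delta_K)$.

### 3.2 Averaged Screening Algorithm

The middle loop keeps a coordinate if its current score is positive or its average past score is large. The average prevents useful coordinates from being dropped too early, and it still bounds the size of the working set.

> **Algorithm 2 (ASA).** Given $(\lambda,\theta,e)$, set $z=e$ and repeat:
>
> 1. $W\leftarrow\{j:e_j>0\text{ or }z_j>1/8\}$.
> 2. $\theta\leftarrow\mathrm{RAPG}(\lambda,W,\theta,\delta_0)$.
> 3. $e\leftarrow e_\lambda(\theta)$ and $u\leftarrow\max_{j\notin W}e_j$, where an empty maximum is 0.
> 4. If $u\le1/8$, return $(\theta,W,e)$.
> 5. $\gamma\leftarrow\max\{1/(8u),1/(4\sqrt{\kappa_0})\}$ and $z\leftarrow(z+\gamma e)/(1+\gamma)$.

### 3.3 Restricted Subroutine and Stopping Criterion

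The restricted accelerated proximal gradient method $\mathrm{RAPG}(\lambda,W,\theta,\delta)$ minimizes $\mathcal F_\lambda$ over $\mathbb R^W$ and evaluates only $\nabla_W$. Let $\mathcal T$ be the proximal gradient map on $\mathbb R^W$ for $\widetilde{\mathcal L}_\lambda+\lambda\|\cdot\|_1$, with step size $1/\rho_+$. Let $\theta_W$ be the projection of $\theta$ onto $\mathbb R^W$. Starting from $x^{-1}=x^0=\mathcal T(\theta_W)$, RAPG iterates

$$x^{k+1}=\mathcal T\Big(x^k+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(x^k-x^{k-1})\Big).$$

It returns the first $\mathcal T(x^k)$ that is *$\delta$-accurate*. This means that the restriction of $\mathcal F_\lambda$ to $\mathbb R^W$ has a subgradient $g$ there with

$$\sqrt{|W|}\,\|g\|_2\le\delta\lambda/\kappa.\tag{3.1}$$

## 4 Theory

**Assumption 4.1.** We have $\eta\in[0.9,1)$, $\delta_K\in(0,1/4]$ for all $K$, and $\lambda_N\ge8\|\nabla\mathcal L(\theta^*)\|_\infty$.

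**Assumption 4.2.** There are $\rho_+\ge\rho_->\alpha$ and an integer $m\ge500\kappa_0s^*$ such that, whenever $|\operatorname{supp}\theta\cup\operatorname{supp}\theta'|\le m$,

$$\frac{\rho_-}2\|\theta'-\theta\|_2^2\le\mathcal L(\theta')-\mathcal L(\theta)-\nabla\mathcal L(\theta)^T(\theta'-\theta)\le\frac{\rho_+}2\|\theta'-\theta\|_2^2.$$

The first assumption is that of Zhao and Liu (2016). They require the second at level $m=s^*+2\widetilde s$ with $\widetilde s\ge(144\kappa^2+250\kappa)s^*$, which implies ours.

### 4.1 Computational Theory

Both assumptions hold throughout this subsection, and all regularization parameters lie in $[\lambda_N,\lambda_0]$. We use three terms.

- A set $W$ is *admissible* if $|W\setminus\mathcal S|\le320\kappa_0s^*$. Then $\mathcal F_\lambda$ has a unique minimizer $\theta^{W,\lambda}$ on $\mathbb R^W$.
- A *sparse local optimum* $\bar\theta^\lambda$ is a vector with admissible support and $\omega_\lambda(\bar\theta^\lambda)=0$. It is unique by Lemma A.3.
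- A *certificate at $\lambda$* is a triple $(\check\theta,W,e)$ such that $W$ is admissible, $\theta^{W,\lambda}=\bar\theta^\lambda$, the vector $\check\theta\in\mathbb R^W$ is $\delta_0$-accurate, and $e=e_\lambda(\check\theta)$ is at most $1/8$ outside $W$.

We analyze the loops from the inside out. The first result is a standard consequence of acceleration.

**Theorem 4.1 (Convergence of RAPG).** Let $W$ be admissible. Every $\delta$-accurate $\theta$ satisfies

$$\|\theta-\theta^{W,\lambda}\|_1\le\frac{\delta\lambda}{\rho_+},\qquad\mathcal F_\lambda(\theta)-\mathcal F_\lambda(\theta^{W,\lambda})\le\frac{\delta^2\lambda^2}{2\rho_+},\qquad\|\nabla\widetilde{\mathcal L}_\lambda(\theta)-\nabla\widetilde{\mathcal L}_\lambda(\theta^{W,\lambda})\|_\infty\le\delta\lambda.$$

If $\delta\le1/4$ and the input is within $\ell_2$ distance $14\lambda\sqrt{s^*}/\rho_-$ of $\theta^{W,\lambda}$, then RAPG stops within $C\sqrt\kappa\log(\kappa s^*/\delta)$ iterations.

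For $\lambda<\lambda'$, we measure the movement of the path by

$$G(\lambda',\lambda)=\big[\mathcal F_\lambda(\bar\theta^{\lambda'})-\mathcal F_\lambda(\bar\theta^\lambda)\big]+\big[\mathcal F_{\lambda'}(\bar\theta^\lambda)-\mathcal F_{\lambda'}(\bar\theta^{\lambda'})\big],\qquad X(\lambda',\lambda)=\frac{\sqrt{\rho_+G(\lambda',\lambda)}}{\lambda}.$$

Both brackets are nonnegative by Lemma A.3. Define also

$$\Psi(x)=\sqrt{\kappa_0}\log\Big(1+\frac{x^{2/3}}{\sqrt{\kappa_0}}\Big),\qquad B=\sqrt{\kappa_0s^*}\Big(1+\log\frac{\lambda_0}{\lambda_N}\Big).$$

The function $\Psi$ is increasing and concave, with $\Psi(0)=0$ and $\Psi(1)\ge\log2$.

**Theorem 4.2 (Finite Termination of ASA).** Given a certificate at $\lambda'$ and $\lambda\in[0.9\lambda',\lambda')$, ASA uses only admissible sets. It returns a certificate at $\lambda$ after at most $2+C\,\Psi(X(\lambda',\lambda))$ full gradients.

The proof is in Appendix C. The next theorem, proved in Appendix D, bounds the total movement however finely the path is divided.

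**Theorem 4.3 (Length of the Path).** Suppose that sparse local optima exist at $\ell_0>\dots>\ell_I$, where $\ell_i\ge0.9\ell_{i-1}$. Then $\sum_iX(\ell_{i-1},\ell_i)\le CB$.

Combining the three theorems gives the main result.

**Theorem 4.4 (Global Complexity of PASA).** Let $\bar N=\min\{N,B\}$ and

$$Q=\bar N\,\Psi(B/\bar N).$$

1. The whole path uses at most $CQ$ full gradients, and $Q\le B$.
2. Every working set has at most $321\kappa_0s^*$ elements. The total number of RAPG iterations is at most
$$C\sqrt\kappa\Big[Q\log(2\kappa s^*)+\sum_{K=1}^N\log(\kappa s^*/\delta_K)\Big].$$
3. Each $\bar\theta^{\lambda_K}$ exists and is supported in the working set used in Step 3 of Algorithm 1. It has at most $16\kappa_0s^*$ nonzeros, and it is the only KKT point with at most $m-16\kappa_0s^*$ nonzeros.
4. Each output satisfies $\omega_{\lambda_K}(\widehat\theta^{\{K\}})\le\delta_K\lambda_K$, and
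$$\mathcal F_{\lambda_K}(\widehat\theta^{\{K\}})-\mathcal F_{\lambda_K}(\bar\theta^{\lambda_K})\le\frac{\delta_K^2\lambda_K^2}{2\rho_+},\qquad\mathcal F_{\lambda_N}(\widehat\theta^{\{K\}})-\mathcal F_{\lambda_N}(\bar\theta^{\lambda_N})\le\frac{9\lambda_K^2s^*}{\rho_-},$$
$$\|\widehat\theta^{\{K\}}-\theta^*\|_2\le\frac{4\lambda_K\sqrt{s^*}}{\rho_-},\qquad\|\widehat\theta^{\{K\}}-\theta^*\|_1\le\frac{6\lambda_Ks^*}{\rho_-}.$$

The proof is in Appendix E. Under the assumptions of Zhao and Liu (2016), Result (3) shows that PASA and APISTA converge to the same points.

To interpret $Q$, first take $\eta=0.9$. Each stage then costs order $(\kappa_0s^*)^{1/3}$ full gradients if $s^*\le\sqrt{\kappa_0}$, and order $\sqrt{\kappa_0}\log(2s^*/\sqrt{\kappa_0})$ otherwise. As the grid is refined, $Q\le N^{1/3}B^{2/3}$. Once $N\ge B$, the bound stops growing.

### 4.2 Lower Bound

Consider randomized algorithms with two kinds of queries. A *local query* names a set $W$ and returns the entire restriction of $\mathcal L$ to $\mathbb R^W$. A *full query* names a point $\theta$ and returns $\mathcal L(\theta)$ and $\nabla\mathcal L(\theta)$. Local queries and computation are free.

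A coordinate is *touched* if it belongs to a queried set, or to the support of a queried point or of an output. Some limit on touching is needed, since otherwise one local query reveals $\mathcal L$. For APISTA and PASA, the number of touched coordinates is bounded independently of $d$.

**Theorem 4.5 (Optimality).** There are absolute constants $c,C_0>0$ with the following property. Fix $\kappa_0\ge C_0$, $s^*\ge1$, $\eta\in[0.9,1)$ and $N$ with $\eta^N\le0.9$, and take the $\ell_1$ regularizer. There exist $\delta>0$ and, for every large $d$, a distribution over smooth losses such that:

1. Every loss satisfies $\mathbf I\preceq\nabla^2\mathcal L\preceq\kappa_0\mathbf I$, and $\nabla\mathcal L(\theta^*)=0$ for an $s^*$-sparse $\theta^*$.
2. If an algorithm touches $o(d)$ coordinates and makes fewer than $cQ$ full queries, then the probability that $\omega_{\lambda_K}(\widehat\theta^{\{K\}})\le\delta\lambda_K$ for all $K$ tends to zero as $d\to\infty$.

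The proof is in Appendix F. These losses also satisfy the stronger assumptions of Zhao and Liu (2016). Hence $Q$ is the optimal precision-independent bound under either set of assumptions.

### 4.3 Statistical Theory

Suppose that the columns of $\Theta^*$ are $s^*$-sparse with $\ell_1$ norm at most $M$, and that the eigenvalues of $\Sigma^*$ lie in $[\psi_{\min},\psi_{\max}]$.

**Corollary 4.6.** Let $\alpha<\psi_{\min}$, and run PASA on (2.1) with $\rho_-=(\psi_{\min}+\alpha)/2$, $\rho_+=2\psi_{\max}$, and $\eta,\delta_K$ as in Assumption 4.1. Suppose that $\lambda_N\ge CM\sqrt{\log d/n}$ and $n\ge c_\psi s^*\log d$, where $c_\psi$ depends only on $\psi_{\min},\psi_{\max},\alpha$. With probability at least $1-2/d$, the path of each column takes at most

$$C\sqrt{s^*\psi_{\max}/\psi_{\min}}\,[1+\log(1/\lambda_N)]$$

full gradients. On the same event, each column of the $K$th estimate has $\ell_1$ error at most $12\lambda_Ks^*/\psi_{\min}$ and $\ell_2$ error at most $8\lambda_K\sqrt{s^*}/\psi_{\min}$.

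The proof is in Appendix G. The statistical rates agree with those of Zhao and Liu (2016); the improvement is in their cost.

## 5 Discussions

Zhao and Liu (2016) observe that a working set subroutine helps most when the regularizer is strongly concave. Theorem 4.4 proves an effect of this kind for PASA: the gap $\rho_--\alpha$ enters only the cost of the small subproblems.

The results have three limitations. PASA needs bounds on $\rho_\pm$, whereas APISTA uses a line search. The work inside the working set still grows with $N$ and $\log(1/\delta)$. Finally, the lower bound uses the $\ell_1$ regularizer, a nonquadratic loss and a small $\delta$, so narrower classes of problems may admit better bounds. We have not optimized constants and report no experiments.

## A Preliminary Lemmas

Let $D(\theta',\theta)$ be the middle expression in Assumption 4.2, and let $\widetilde D_\lambda$ be the same expression for $\widetilde{\mathcal L}_\lambda$. Concavity of $h_\lambda$ gives $\widetilde D_\lambda\le D$. Put

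$$E_\lambda=\frac{\lambda^2s^*}{\rho_-},\qquad\phi_\lambda(x)=\frac{\rho_-x^2}2+h_\lambda(x),\qquad\mathcal N_\lambda(\theta)=D(\theta,\theta^*)+\frac98\lambda\|\theta-\theta^*\|_1.$$

The function $\phi_\lambda$ is convex and nonnegative. For $\theta,\theta'\in\mathbb R^U$ with $|U|\le m$,

$$\widetilde D_\lambda(\theta',\theta)\ge\max\Big\{\frac{\rho_--\alpha}2\|\theta'-\theta\|_2^2,\ \sum_{j:\theta_j=0}\phi_\lambda(\theta'_j),\ \frac{\|\nabla_U\widetilde{\mathcal L}_\lambda(\theta')-\nabla_U\widetilde{\mathcal L}_\lambda(\theta)\|_2^2}{2\rho_+}\Big\}.\tag{A.1}$$

The first two bounds hold because $\widetilde D_\lambda$ dominates the sum of the coordinatewise Bregman divergences of $\phi_\lambda$. The third is the standard inequality for a convex $\rho_+$-smooth function on $\mathbb R^U$ (Beck, 2017, Theorem 5.8).

Let $|W|\le m$ and $p=|\nabla\widetilde{\mathcal L}_\lambda(\theta^{W,\lambda})|/\lambda$. Optimality gives $p_j\le1$ on $W$, and $\nabla_j\widetilde{\mathcal L}_\lambda(\theta^{W,\lambda})=-\lambda\operatorname{sign}(\theta_j^{W,\lambda})$ on the support of $\theta^{W,\lambda}$. Hence, for every $\theta$,

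$$\mathcal F_\lambda(\theta)-\mathcal F_\lambda(\theta^{W,\lambda})\ge\lambda\sum_j(1-p_j)|\theta_j|+\widetilde D_\lambda(\theta,\theta^{W,\lambda}).\tag{A.2}$$

In particular, if $\theta\in\mathbb R^W$, $W\subseteq U$ and $|U|\le m$, then

$$\|\nabla_U\widetilde{\mathcal L}_\lambda(\theta)-\nabla_U\widetilde{\mathcal L}_\lambda(\theta^{W,\lambda})\|_2^2\le2\rho_+[\mathcal F_\lambda(\theta)-\mathcal F_\lambda(\theta^{W,\lambda})].\tag{A.3}$$

**Lemma A.1.** If $\theta$ has admissible support, then

$$\tfrac12\mathcal N_\lambda(\theta)-2.85E_\lambda\le\mathcal F_\lambda(\theta)-\mathcal F_\lambda(\theta^*)\le\mathcal N_\lambda(\theta).$$

*Proof.* Put $\Delta=\theta-\theta^*$. The middle expression equals $D(\theta,\theta^*)+\sum_jq_j$, where $q_j=\nabla_j\mathcal L(\theta^*)\Delta_j+r_\lambda(\theta_j)-r_\lambda(\theta_j^*)$. Since $r_\lambda$ is $\lambda$-Lipschitz, $|q_j|\le\frac98\lambda|\Delta_j|$. This proves the upper bound.

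The function $r_\lambda$ is nondecreasing in $|x|$, so

$$r_\lambda(x)\ge r_\lambda(\tfrac{11}{16}x)\ge\tfrac{11}{16}\lambda|x|-\tfrac{\rho_-}4x^2.$$

For $j\notin\mathcal S$ this gives $q_j\ge\frac9{16}\lambda|\Delta_j|-\frac{\rho_-}4\Delta_j^2$. For $j\in\mathcal S$, Young's inequality gives the same bound minus $(\frac{27}{16})^2\lambda^2/\rho_-$. Now sum over $j$ and use $\frac{\rho_-}4\|\Delta\|_2^2\le\frac12D(\theta,\theta^*)$. □

Call $\theta$ *$\lambda$-good* if it has admissible support and $\mathcal F_\lambda(\theta)\le\mathcal F_\lambda(\theta^*)+7.1E_\lambda$.

**Lemma A.2.** A $\lambda$-good $\theta$ satisfies $\|\theta-\theta^*\|_2\le\lambda\sqrt{40s^*}/\rho_-$. Outside $\mathcal S$, the vector $e_\lambda(\theta)$ has at most $160\kappa_0s^*$ nonzeros, and their sum is at most $20\kappa_0s^*$.

*Proof.* Lemma A.1 gives $\mathcal N_\lambda(\theta)\le20E_\lambda$, which proves the first claim. Let $y=|\nabla\widetilde{\mathcal L}_\lambda(\theta)-\nabla\widetilde{\mathcal L}_\lambda(\theta^*)|/\lambda$. If $U\supseteq\mathcal S\cup\operatorname{supp}\theta$ and $|U|\le m$, then (A.1) gives

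$$\sum_{j\in U}y_j^2\le2\rho_+\mathcal N_\lambda(\theta)/\lambda^2\le40\kappa_0s^*.\tag{A.4}$$

For $j\notin\mathcal S$, Assumption 4.1 gives $[e_\lambda(\theta)]_j\le(y_j-\frac12)_+\le y_j^2/2$. Any $\lfloor160\kappa_0s^*\rfloor+1$ further coordinates fit into $U$. By (A.4), they cannot all have $y_j>1/2$. So $U$ can contain all nonzero scores, and the bound on their sum follows. □

**Lemma A.3.** A sparse local optimum satisfies

$$\mathcal F_\lambda(\bar\theta^\lambda)\le\mathcal F_\lambda(\theta^*),\qquad\mathcal N_\lambda(\bar\theta^\lambda)\le5.7E_\lambda,\qquad\|\bar\theta^\lambda\|_0\le16\kappa_0s^*.$$

If $\|\theta\|_0\le m-16\kappa_0s^*$, then $\mathcal F_\lambda(\theta)\ge\mathcal F_\lambda(\bar\theta^\lambda)+\frac{\rho_--\alpha}2\|\theta-\bar\theta^\lambda\|_2^2$. Such a $\theta$ is a KKT point only if $\theta=\bar\theta^\lambda$.

*Proof.* A KKT point is the unique minimizer of the strongly convex function $\mathcal F_\lambda$ on every $\mathbb R^U$ that contains it and has $|U|\le m$. With Lemma A.1, this proves the first two bounds. On its support outside $\mathcal S$ we have $y_j\ge7/8$, while the first inequality in (A.4) bounds $\sum y_j^2$ by $11.4\kappa_0s^*$. There are thus at most $15\kappa_0s^*$ such coordinates. For the remaining claims, take $U$ to be the union of the two supports. □

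## B Proof of Theorem 4.1

On $\mathbb R^W$ the objective is $\mu$-strongly convex, with $\mu=\rho_+/\kappa$. Therefore $\|\theta-\theta^{W,\lambda}\|_2\le\|g\|_2/\mu$, and the objective gap is at most $\|g\|_2^2/(2\mu)$. With (3.1), this proves the first two bounds. The third follows from (A.3) with $U=W\cup\{j\}$.

Write $\operatorname{gap}(x)=\mathcal F_\lambda(x)-\mathcal F_\lambda(\theta^{W,\lambda})$. We use the standard proximal gradient inequalities and the accelerated rate (Beck, 2017, Theorems 10.16 and 10.42):

$$\operatorname{gap}(\mathcal Tx)\le\frac{\rho_+}2\|x-\theta^{W,\lambda}\|_2^2,\qquad\frac{\rho_+}2\|x-\mathcal Tx\|_2^2\le\operatorname{gap}(x),\qquad\operatorname{gap}(x^k)\le2(1-\kappa^{-1/2})^k\operatorname{gap}(x^0).$$

Projection onto $\mathbb R^W$ does not increase the distance to $\theta^{W,\lambda}$, so $\operatorname{gap}(x^0)\le C\kappa_0E_\lambda$. At $\mathcal Tx$ there is a subgradient of norm at most $2\rho_+\|x-\mathcal Tx\|_2$. Hence (3.1) holds once $\operatorname{gap}(x^k)\le\delta^2\lambda^2/(8\rho_+\kappa^2|W|)$. Since $|W|\le321\kappa s^*$, the iteration bound follows. □

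## C Proof of Theorem 4.2

Let $W_t,e_t,u_t,\gamma_t,z_t$ be the quantities computed in round $t\ge1$, and let $z_0=e_0$ be the input scores. We analyze the exact minimizers $\theta_t=\theta^{W_t,\lambda}$, with $\theta_0=\bar\theta^{\lambda'}$. Put $F_t=\mathcal F_\lambda(\theta_t)$ for $t\ge0$, and

$$p_0=|\nabla\widetilde{\mathcal L}_{\lambda'}(\theta_0)|/\lambda',\qquad p_t=|\nabla\widetilde{\mathcal L}_\lambda(\theta_t)|/\lambda\quad(t\ge1).$$

For $t=0$, and whenever $W_t$ is admissible, Theorem 4.1 gives

$$p_{t,j}\le e_{t,j}+0.71,\qquad e_{t,j}>0\Rightarrow p_{t,j}\ge e_{t,j}+0.69,\qquad\theta_{t,j}\ne0\Rightarrow e_{t,j}\ge\tfrac14.\tag{C.1}$$

**Step 1: The working sets are admissible.** By Lemmas A.1 and A.3,

$$F_0-\mathcal F_\lambda(\theta^*)\le\mathcal N_{\lambda'}(\theta_0)\le5.7E_{\lambda'}\le7.04E_\lambda.\tag{C.2}$$

The input vector is $\lambda'$-good, so $e_0$ satisfies the bounds of Lemma A.2. Suppose that $e_0,\dots,e_{t-1}$ satisfy them and that $F_{t-1}\le F_0$. The vector $z_{t-1}$ is a convex combination of these scores, so at most $160\kappa_0s^*$ of its entries outside $\mathcal S$ exceed $1/8$. Hence $W_t$ is admissible.

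By (C.1), $\theta_{t-1}\in\mathbb R^{W_t}$, so $F_t\le F_{t-1}$. By (C.2) and Theorem 4.1, both $\theta_t$ and its computed approximation are $\lambda$-good. Lemma A.2 now applies to $e_t$, which closes the induction.

**Step 2: Decrease and termination.** Let $v_t=(p_t-1)_+$ for $t\geq1$. It vanishes on $W_t$ and satisfies $v_t\le e_t$. For $j\notin W_t$ we have $e_{t-1,j}=0$ and $\theta_{t-1,j}=0$, so $|\nabla_j\widetilde{\mathcal L}_\lambda(\theta_{t-1})|\le0.71\lambda'\le\lambda$. Apply (A.3) with $U=W_t\cup\operatorname{supp}e_t$, which has at most $481\kappa_0s^*$ elements. This gives

$$F_{t-1}-F_t\ge\frac{\lambda^2\|v_t\|_2^2}{2\rho_+}.\tag{C.3}$$

Suppose that round $t\ge2$ does not return. At a coordinate attaining $u_t>1/8$, (C.1) gives $p_{t,j}-p_{t-1,j}\ge u_t-0.02\ge u_t/2$. Since $u_t\ge1/(8\gamma_t)$, (A.3) gives

$$F_{t-1}-F_t\ge\frac{\lambda^2}{512\rho_+\gamma_t^2}.\tag{C.4}$$

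We have $\gamma_t\le1$, and $F_t$ is bounded below by Lemma A.1. Thus some round $T+1$ returns. In that round $p_{T+1,j}\le1/8+0.71<1$ outside $W_{T+1}$. Therefore $\theta_{T+1}=\bar\theta^\lambda$, and the output is a certificate.

**Step 3: A weighted sum of decreases.** Set $a_0=A_0=1$, $a_t=\gamma_tA_{t-1}$ and $A_t=A_{t-1}+a_t$, so that $A_tz_t=\sum_{i\le t}a_ie_i$. We claim that

$$V:=\sum_{t=1}^TA_{t-1}(F_{t-1}-F_t)\le10\,G(\lambda',\lambda).\tag{C.5}$$

Let $x=|\bar\theta^\lambda|$ and $w_j=\lambda x_j/4+\phi_\lambda(x_j)$. We have $\phi_\lambda\ge0$ and $\lambda x_j+\phi_\lambda(x_j)=r_\lambda(x_j)+\rho_-x_j^2/2$. Hence

$$w_j\ge\max\{\lambda x_j/4,\ \rho_-x_j^2/8\}.\tag{C.6}$$

This inequality is what removes the dependence on $\rho_--\alpha$. For $t\ge1$, (A.1) and (A.2) give

$$F_t-F_{T+1}\le\sum_jc_{t,j},\qquad c_{t,j}=\lambda(p_{t,j}-1)x_j-\phi_\lambda(x_j)\mathbb 1\{\theta_{t,j}=0\}.$$

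By (C.1), $p_{t,j}-1\le e_{t,j}-\frac14$ and $-\mathbb 1\{\theta_{t,j}=0\}\le4e_{t,j}-1$. Consequently

$$c_{t,j}\le(4e_{t,j}-1)w_j,\qquad c_{t,j}\le\lambda v_{t,j}x_j.\tag{C.7}$$

Define $c_{0,j}=-(1-4e_{0,j})_+w_j$. It is nonpositive and satisfies the first inequality in (C.7). To bound its sum, let $w_j'$ be $w_j$ with $\lambda'$ in place of $\lambda$. By (C.6) at $\lambda'$,

$$w_j\le\lambda x_j/4+\rho_-x_j^2/2\le5w_j'.$$

At $\lambda'$, (A.1) and (A.2) give

$$\mathcal F_{\lambda'}(\bar\theta^\lambda)-\mathcal F_{\lambda'}(\theta_0)\ge\sum_j\big[\lambda'(1-p_{0,j})x_j+\phi_{\lambda'}(x_j)\mathbb 1\{\theta_{0,j}=0\}\big].$$

Each summand is nonnegative because $p_0\le1$, and is at least $(1-4e_{0,j})w'_j$ by (C.1). Therefore

$$(F_0-F_{T+1})-\sum_jc_{0,j}\le5G(\lambda',\lambda).\tag{C.8}$$

Now fix $j$. If $j\in W_t$ for all $1\le t\le T$, then every $c_{t,j}\le0$. Otherwise, let $t\le T$ be the last round with $j\notin W_t$. The terms after round $t$ are nonpositive, and $z_{t-1,j}\le1/8$. So (C.7) gives

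$$\sum_{i=0}^Ta_ic_{i,j}\le A_{t-1}\big(\gamma_t\lambda v_{t,j}x_j-w_j/2\big).$$

If $\gamma_t=1/(8u_t)$, this is nonpositive by (C.6), since $v_{t,j}\le u_t$. If $\gamma_t=1/(4\sqrt{\kappa_0})$, then (C.6) bounds it by

$$A_{t-1}\Big(\gamma_t\lambda v_{t,j}x_j-\frac{\rho_-x_j^2}{16}\Big)\le A_{t-1}\frac{\lambda^2v_{t,j}^2}{4\rho_+}.$$

Summing over $j$ and using (C.3), we obtain $\sum_j\sum_{i=0}^Ta_ic_{i,j}\le V/2$. Summation by parts and (C.8) now give

$$V\le\sum_{t=0}^Ta_t(F_t-F_{T+1})\le5G(\lambda',\lambda)+V/2,$$

which proves (C.5).

**Step 4: Counting rounds.** We may assume $T\ge2$. Put $X=X(\lambda',\lambda)$ and $t_0=\lfloor T/2\rfloor$. By (C.4) and (C.5),

$$\sum_{t_0<t\le T}A_{t-1}/\gamma_t^2\le CX^2.$$

Since $\gamma_t\le1$, we have $\gamma_tA_{t-1}^{-1/2}\le4(A_{t-1}^{-1/2}-A_t^{-1/2})$. Hölder's inequality therefore yields

$$(T-t_0)^3\le\Big(\sum_{t_0<t\le T}\frac{A_{t-1}}{\gamma_t^2}\Big)\Big(\sum_{t_0<t\le T}\frac{\gamma_t}{\sqrt{A_{t-1}}}\Big)^2\le\frac{CX^2}{A_{t_0}}.$$

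Also $\gamma_t\ge1/(4\sqrt{\kappa_0})$, so $A_{t_0}\ge\exp(T/(24\sqrt{\kappa_0}))$. With $y=T/(72\sqrt{\kappa_0})$, it follows that

$$\exp(y)-1\le y\exp(y)\le CX^{2/3}/\sqrt{\kappa_0}.$$

Thus $T\le C\Psi(X)$. Each round uses one full gradient. □

## D Proof of Theorem 4.3

Group the steps according to the dyadic interval $(\bar\lambda/2,\bar\lambda]$ that contains $\ell_{i-1}$. There are at most $1+\log_2(\lambda_0/\lambda_N)$ groups. Fix one; all its endpoints lie in $[0.45\bar\lambda,\bar\lambda]$.

Let $\mathcal J=\mathcal S^c$ if $\alpha\le\rho_-/2$, and $\mathcal J=\{1,\dots,d\}$ otherwise. Define

$$\Pi_\tau(\theta)=\sum_{j\in\mathcal J}[\dot r_\tau(\theta_j)-\dot r_\tau(\theta_j^*)].$$

Let $\theta=\bar\theta^\ell$ for an endpoint $\ell$ of the group. Lemma A.3 gives $\|\theta-\theta^*\|_1\le C\bar\lambda s^*/\rho_-$. For $\tau\in[0.45\bar\lambda,\bar\lambda]$, condition (R2) then gives

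$$|\Pi_\tau(\theta)|\le C\bar\lambda s^*/\rho_-,\qquad|\partial_\tau\Pi_\tau(\theta)|\le Cs^*/\rho_-.$$

In the second bound, the coordinates outside $\mathcal S$ contribute at most $3\|\theta-\theta^*\|_1/\tau$. Those in $\mathcal S$ occur only when $\alpha>\rho_-/2$, and contribute at most $6s^*/\alpha$.

Write $G_i=G(\ell_{i-1},\ell_i)$, $\Delta_i=\ell_{i-1}-\ell_i$ and $\pi_i=\Pi_{\ell_i}(\bar\theta^{\ell_i})$. The loss cancels in $G_i$, so

$$G_i=\int_{\ell_i}^{\ell_{i-1}}\sum_j\big[\dot r_\tau(\bar\theta_j^{\ell_i})-\dot r_\tau(\bar\theta_j^{\ell_{i-1}})\big]\,d\tau.$$

The coordinates in $\mathcal J$ contribute at most $\Delta_i(\pi_i-\pi_{i-1})+C\Delta_i^2s^*/\rho_-$. Other coordinates remain only if $\alpha\le\rho_-/2$. In that case Lemma A.3 gives $G_i\ge\frac{\rho_-}2\|\bar\theta^{\ell_i}-\bar\theta^{\ell_{i-1}}\|_2^2$, so they contribute at most

$$2\Delta_i\sqrt{s^*}\,\|\bar\theta^{\ell_i}-\bar\theta^{\ell_{i-1}}\|_2\le G_i/2+4\Delta_i^2s^*/\rho_-.$$

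In both cases,

$$G_i/\Delta_i\le2(\pi_i-\pi_{i-1})+C\Delta_is^*/\rho_-.$$

The sum over the group telescopes, giving $\sum G_i/\Delta_i\le C\bar\lambda s^*/\rho_-$. By Cauchy–Schwarz, $\sum\sqrt{G_i}\le C\bar\lambda\sqrt{s^*/\rho_-}$. Each group therefore contributes at most $C\sqrt{\kappa_0s^*}$ to $\sum_iX(\ell_{i-1},\ell_i)$. □

## E Proof of Theorem 4.4

The zero vector is a sparse local optimum at $\lambda_0$. By Lemmas A.2 and A.3, the initial triple is a certificate. Every call of ASA has $\lambda\ge0.9\lambda'$. Indeed, either $\lambda=\eta\lambda'$, or the previous stage skipped Step 2, in which case $\eta\ge0.95$ and $\lambda\ge0.95^2\lambda'$. By Theorem 4.2, the algorithm always holds a certificate at $\lambda'$.

**Result (3).** Suppose that the test in Step 1 succeeds. By Theorem 4.1,

$$\mathcal F_\lambda(\check\theta)-\mathcal F_\lambda(\theta^{W,\lambda})\le\lambda^2/(128\rho_+).$$

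For $j\notin W$, the certificate gives $|\nabla_j\mathcal L(\check\theta)|\le0.825\lambda'\le7\lambda/8$. By (A.3), this derivative changes by at most $\lambda/8$ at $\theta^{W,\lambda}$. Hence $\theta^{W,\lambda}=\bar\theta^\lambda$. If ASA is called instead, the same identity follows from Theorem 4.2. Lemma A.3 gives the remaining claims.

**Result (1).** Suppose that $\lambda\ge0.95\lambda'$ and the test fails. By Lemma A.3,

$$\mathcal F_\lambda(\check\theta)-\mathcal F_\lambda(\bar\theta^\lambda)>\lambda^2/(200\rho_+).$$

By (R2), $\mathcal F_{\lambda'}-\mathcal F_\lambda$ is $2(\lambda'-\lambda)$-Lipschitz in the $\ell_1$ norm. Theorem 4.1 thus gives

$$\mathcal F_\lambda(\check\theta)-\mathcal F_\lambda(\bar\theta^{\lambda'})\le\frac{\delta_0^2\lambda'^2}{2\rho_+}+\frac{2(\lambda'-\lambda)\delta_0\lambda'}{\rho_+}\le\frac{\lambda^2}{800\rho_+}.$$

Subtracting, we find $X(\lambda',\lambda)\ge1/20$. By Theorem 4.3, this happens at most $CB$ times. There are at most $C\log(\lambda_0/\lambda_N)$ calls with $\lambda<0.95\lambda'$. So the number $I$ of calls of ASA satisfies $I\le C\bar N$.

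By Theorems 4.2 and 4.3 and Jensen's inequality, the number of full gradients is at most

$$1+2I+CI\,\Psi(CB/I),$$

where the last term is zero if $I=0$. The map $t\mapsto t\Psi(CB/t)$ is increasing, and $Q\ge\bar N\log2$. So this number is at most $CQ$. Finally, $\Psi(x)\le x^{2/3}$ gives $Q\le\bar N^{1/3}B^{2/3}\le B$.

**Result (2).** All working sets are admissible. By (C.2) and Step 1 of Appendix C, the target of every RAPG call is $\lambda$-good, and its input is good for $\lambda$ or for some $\lambda'\le\lambda/0.9$. Lemma A.2 therefore verifies the distance condition of Theorem 4.1. There are at most $CQ+N$ calls with precision $\delta_0$, and one call with each $\delta_K$.

**Result (4).** The residual bound follows from (3.1) on $W$ and from Theorem 4.1 outside $W$. The first objective bound is also part of Theorem 4.1. Lemmas A.1 and A.3 then give $\mathcal N_{\lambda_K}(\widehat\theta^{\{K\}})\le5.8E_{\lambda_K}$, which implies both estimation bounds. By Lemma A.1 at $\lambda_N$, the remaining objective gap is at most $\mathcal N_{\lambda_N}(\widehat\theta^{\{K\}})+2.85E_{\lambda_N}\le9E_{\lambda_K}$. □

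## F Proof of Theorem 4.5

We attach a hidden chain of coordinates to each of many grid points. Each full gradient will advance at most one chain by one step. Below, $b\ge2$ is a large absolute constant and $c_1$ is a small one. The constant $C_0\ge512$ is chosen last.

**Parameters.** Let $r$ be the least positive integer such that $h=r\log(1/\eta)\ge4/\sqrt{c_1\kappa_0s^*}$. For large $C_0$, we have $h\le\log(10/9)$ and $r\le N$. Select the grid points $\eta^r,\eta^{2r},\dots$, of which there are $N'=\lfloor N/r\rfloor$.

Put $\epsilon=h/4$ and $X=\epsilon\sqrt{\kappa_0s^*}$. The *windows* $((1-\epsilon)\lambda,(1+\epsilon)\lambda)$ of the selected points are disjoint and lie in $(0,1)$. Moreover,

$$N'\asymp\bar N,\qquad X\asymp B/\bar N,\qquad c_1X^2\ge1.$$

Let $T_0=\lfloor\sqrt{\kappa_0/512}\rfloor$ and $T=\min\{T_0,\lfloor(c_1X^2)^{1/3}\rfloor\}$. If $T<T_0$, set $J=1$. Otherwise, let $J$ be the largest integer such that

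$$T^3b^{2(J-1)}\le c_1X^2.\tag{F.1}$$

In both cases (F.1) holds and $JT\ge c\Psi(X)$. Hence $N'JT\ge cQ$. For $k=1,\dots,J$, put

$$Y_k=512\,b^{J-k}T^2/\kappa_0,\qquad H_k=4TY_k(Y_k+1).$$

We have $Y_J\le1$, and $Y_J\ge1/4$ when $J>1$. Therefore

$$\sum_kH_k\le Cc_1\epsilon^2s^*,\qquad\frac{H_k}{TY_{k-1}^2}\le\frac{20}{b^2}\quad(k\ge2),\qquad\frac{32TH_k}{Y_k^2}\le\frac{\kappa_0}2.\tag{F.2}$$

**A smooth maximum.** Let $U_1,\dots,U_{2T}$ be independent, where $U_i$ has a smooth density bounded by $8T$ and supported in $[\frac{i-1}{4T},\frac i{4T}]$. Define the smooth convex function

$$\mathcal M(x)=\mathbb E\max\{0,\,x_1-U_1,\dots,x_{2T}-U_{2T}\}.$$

The derivative $\partial_i\mathcal M$ is the probability that the term $x_i-U_i$ attains the maximum. This gives three properties.

- **(a)** $\partial_i\mathcal M=0$ if $x_i\le0$, or if $x_i=x_{i'}$ for some $i'<i$.
- **(b)** $0\le\sum_i\partial_i\mathcal M\le1$, and the sum equals 1 if some $x_i\ge1/2$.
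- **(c)** $0\preceq\nabla^2\mathcal M\preceq16T\,\mathbf I$.

To verify (c), note that the diagonal entries are at most $8T$ and the off-diagonal entries are nonpositive. The row sums are nonnegative, because $\partial_i\mathcal M(x+t\mathbf 1)$ is nondecreasing in $t$. Gershgorin's theorem gives the bound.

**The loss.** Fix $\mathcal S$ of size $s^*$, let $\theta_j^*=1/2$ on $\mathcal S$, and put

$$\zeta(\theta)=\frac2{s^*}\sum_{j\in\mathcal S}(\theta_j^*-\theta_j).$$

To each selected $\lambda$, assign blocks $y^{\lambda,1},\dots,y^{\lambda,J}$, each consisting of $2T$ coordinates of $\theta$. These $d_0=2N'JT$ *hidden* coordinates occupy distinct, uniformly random positions outside $\mathcal S$. Let $\bar y^{\lambda,k}$ be the average of the last $T$ entries of block $k$.

Fix smooth functions $\chi,\sigma:\mathbb R\to[0,1]$. We require $\chi(0)=1$, $\chi=0$ outside $(-1,1)$, $\sigma=0$ on $(-\infty,0]$, and $\sigma=1$ on $[1/2,\infty)$. Define the *gates*

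$$g_{\lambda,k}=\chi\Big(\frac{\zeta-\lambda}{\epsilon\lambda}\Big)\,\sigma\Big(\frac{\bar y^{\lambda,k-1}}{\lambda Y_{k-1}}\Big),$$

omitting the second factor when $k=1$. The loss is

$$\mathcal L(\theta)=\|\theta-\theta^*\|_2^2+\sum_{\lambda,k}\lambda^2H_k\,\mathcal M\Big(g_{\lambda,k}\mathbf 1-\frac{y^{\lambda,k}}{\lambda Y_k}\Big).$$

All gates vanish at $\theta^*$ and at 0. By (a), $\nabla\mathcal L(\theta^*)=0$ and $\lambda_0=1$.

**Its Hessian.** Fix a direction $v$, with blocks $v^{\lambda,k}$, and let primes denote derivatives along $v$. Then

$$\lambda^2\big[(g_{\lambda,k}')^2+|g_{\lambda,k}''|\big]\le C\Big(\frac{\|v_{\mathcal S}\|_2^2}{\epsilon^2s^*}+\frac{\|v^{\lambda,k-1}\|_2^2}{TY_{k-1}^2}\Big),$$

without the last term when $k=1$. The left side vanishes unless $\zeta$ lies in the window of $\lambda$. Since the windows are disjoint, (F.2) gives

$$\sum_{\lambda,k}\lambda^2H_k\big[(g_{\lambda,k}')^2+|g_{\lambda,k}''|\big]\le C(c_1+b^{-2})\|v\|_2^2\le\|v\|_2^2\tag{F.3}$$

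for suitable $b$ and $c_1$. The second derivative of the $(\lambda,k)$ term of $\mathcal L$ is

$$\lambda^2H_k\big[w^T\nabla^2\mathcal M\,w+(\mathbf 1^T\nabla\mathcal M)\,g_{\lambda,k}''\big],\qquad w=g_{\lambda,k}'\mathbf 1-\frac{v^{\lambda,k}}{\lambda Y_k}.$$

Here $\|w\|_2^2\le4T(g_{\lambda,k}')^2+2\|v^{\lambda,k}\|_2^2/(\lambda Y_k)^2$. By (b), (c), (F.2) and (F.3), the sum of these second derivatives lies between $-\|v\|_2^2$ and $(64T^2+\kappa_0/2)\|v\|_2^2$. Adding $2\|v\|_2^2$ and using $64T^2\le\kappa_0/8$ proves $\mathbf I\preceq\nabla^2\mathcal L\preceq\kappa_0\mathbf I$.

**Its solution path.** Let $y_k^\circ$ minimize

$$\|y\|_2^2+\|y\|_1+H_k\mathcal M(\mathbf 1-y/Y_k).$$

By (a), its entries are at most $Y_k$. If one entry were at most $Y_k/2$, then summing the KKT conditions and using (b) would give $H_k/Y_k\le2T(2Y_k+1)$. This contradicts the definition of $H_k$. So all entries exceed $Y_k/2$.

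For a selected $\lambda$, set $\theta_j=(1-\lambda)/2$ on $\mathcal S$, set $y^{\lambda,k}=\lambda y_k^\circ$, and set all other coordinates to zero. Then $\zeta=\lambda$. The gates of $\lambda$ equal 1 and all other gates equal 0, so every gate has zero gradient. This point satisfies the KKT conditions and hence is the unique minimizer. In particular, all hidden coordinates assigned to $\lambda$ are nonzero there.

The coordinates that are neither hidden nor in $\mathcal S$ separate from the problem. On the others, strong convexity places any vector with $\omega_\lambda\le\delta\lambda$ within distance $\delta\lambda\sqrt{s^*+d_0}$ of the minimizer. Choose $\delta=Y_J/(4\sqrt{s^*+d_0})$. A successful algorithm must then touch every hidden coordinate.

**Counting queries.** Give the algorithm $\mathcal S$. After each full query with $\zeta$ in the window of $\lambda$, reveal the position of the next hidden coordinate of $\lambda$, in block order. When the $T$th coordinate of a block is revealed, reveal the rest of that block as well. Revealing all hidden coordinates takes $N'JT$ full queries.

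Suppose that no unrevealed hidden coordinate has been touched. Function values and local queries then depend only on revealed positions. For a full query, consider the unrevealed coordinates of a selected $\lambda$.

- If $\zeta$ is outside its window, their arguments in $\mathcal M$ are zero, so their derivatives vanish by (a).
- If $\zeta$ is inside, those in the first incomplete block have equal arguments. By (a), only the first of them can have a nonzero derivative.
- All later blocks have gate 0 and argument 0, so they contribute nothing to the gradient.

Thus every answer is determined by the positions revealed up to and including that query.

It follows that the unrevealed positions remain uniform among the untouched, unrevealed coordinates outside $\mathcal S$. If at most $P$ coordinates are touched, the probability of ever touching an unrevealed hidden coordinate is at most $Pd_0/(d-s^*-d_0-P)$. This is $o(1)$ when $P=o(d)$. Outside that event, success requires $N'JT\ge cQ$ full queries. □

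## G Proof of Corollary 4.6

We use two known bounds, each valid with probability at least $1-1/d$.

- $\|\widehat S-\Sigma^*\|_{\max}\le C\sqrt{\log d/n}$ (Liu et al., 2012).
- If $n\ge Cm\log d$, then $|v^T(\widehat S-\Sigma^*)v|\le C(\psi_{\max}/\psi_{\min})\sqrt{m\log d/n}$ for all $m$-sparse unit vectors $v$ (Barber and Kolar, 2018).

Since $\nabla\mathcal L(\theta^*)=(\widehat S-\Sigma^*)\theta^*$, the first bound gives Assumption 4.1 for every column. Take $m=\lceil500\kappa_0s^*\rceil$, and choose $c_\psi$ so that the second bound is at most $(\psi_{\min}-\alpha)/2$. This gives Assumption 4.2. Now apply Theorem 4.4 with $\lambda_0=1$, $\rho_-\ge\psi_{\min}/2$ and $\kappa_0\le4\psi_{\max}/\psi_{\min}$. □
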